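\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}
\newcommand{\V}{\mathcal V}
\newcommand{\Sg}{\mathcal S}
\newcommand{\xt}{\widetilde x}
\newcommand{\oJ}{\overline J}
\newcommand{\uJ}{\underline J}

\begin{document}

\title{\bfseries Sharp Thresholds for Robust Fragmentation in Noisy Hegselmann--Krause Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A model of social cleavage should produce disagreement that survives random perturbation. Su, Guo, Chen and Chen proved that, in the noisy Hegselmann--Krause model, two groups attracted with strength $\alpha$ to prejudices at distance $\Delta$ split permanently when $\alpha\Delta>(2-\alpha)\epsilon+2\delta$. Here $\epsilon$ is the confidence bound and $\delta$ bounds the noise. We find the exact condition. Let $0<\alpha<1$, and let the noise be i.i.d.\ and centered, with $\pm\delta$ as the extreme points of its support. If $\alpha\le1/2$, or if both prejudices are at least $\delta/\alpha$ from the ends of the opinion interval, then the groups almost surely split permanently from every initial state if and only if
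\[
\alpha\Delta\ge\alpha\epsilon+2\delta\qquad\text{and}\qquad\alpha\Delta>\epsilon-2\delta .
\]
Thus noise can create fragmentation as well as destroy it. With an additional condition at the ends of the interval, we characterize when fragmentation occurs for all group sizes and initial states, for any number of prejudices and for asymmetric noise. We also show that the critical noise strength for $b$ identical stubborn agents to retain $n$ followers is $b\epsilon/(n+b)$, provided that $\delta\le\epsilon/2$ and the stubborn opinion is more than $\epsilon$ from both ends.
\end{abstract}

\section{Introduction}

Opinion dynamics studies how local rules of influence shape the views of a population \cite{CFL,PT}. Since repeated averaging tends to produce agreement, a long-standing problem is to explain persistent disagreement \cite{Abelson}. Two standard explanations are attachment to prejudices \cite{FJ} and bounded confidence. In the Hegselmann--Krause (HK) model \cite{Krause,HK}, each agent averages only the opinions within distance $\epsilon$ of its own, and the population can freeze into several clusters. See \cite{survey} for a survey.

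These clusters are fragile. Su, Chen and Hong \cite{SCH} proved that centered, nondegenerate i.i.d.\ noise bounded by $\epsilon/2$ almost surely merges them. Critical noise amplitudes for heterogeneous confidence bounds were obtained in \cite{CSDH}. Attraction to one common value was studied without noise in \cite{HK06,KR} and with noise in \cite{SY}, and a leader was combined with one noisy agent in \cite{SCY}. Phase transitions of mean-field models with diffusive noise appear in \cite{WLEC,KPE}.

The closest work is that of Su, Guo, Chen and Chen \cite{SGCC}, who showed that distinct prejudices can sustain a cleavage under noise bounded by $\delta$. Suppose that two groups are attracted with strength $\alpha$ to values $J_1>J_2$, and put $\Delta=J_1-J_2$. By their Theorem~3.2, if
\begin{equation}\label{old}
\alpha\Delta>(2-\alpha)\epsilon+2\delta,
\end{equation}
then each group is almost surely asymptotically within $\delta/\alpha$ of its prejudice. Their Theorem~2.2(c) concerns $n$ followers of stubborn agents with a common opinion. If $\delta<\epsilon/(2(n+1))$, the followers are asymptotically within $(n+1)\delta$ of that opinion. Both conditions are only sufficient, and we know of no later improvement of either.

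In this paper we replace both by exact thresholds. The main result, Theorem~\ref{main}, gives a necessary and sufficient condition for permanent fragmentation to occur almost surely for all group sizes and initial states. It allows any number of prejudices with a common strength $\alpha\in(0,1)$, and any bounded, centered, nondegenerate i.i.d.\ noise. For two groups and noise with extreme values $\pm\delta$, the condition is
\begin{equation}\label{new}
\alpha\Delta\ge\alpha\epsilon+2\delta,\qquad
\alpha\Delta>\epsilon-2\delta,\qquad
\alpha\Delta\ge\epsilon-\frac{\delta}{\alpha}-\min\{1-J_1,J_2\}.
\end{equation}
The third inequality is redundant if $\alpha\le1/2$, or if the prejudices are at least $\delta/\alpha$ from $0$ and $1$. In the latter case the first two inequalities divide the parameters into four regimes (Theorem~\ref{phases}). Theorem~\ref{sure} gives the threshold for arbitrary bounded disturbances, and Theorem~\ref{stub} gives the one for stubborn agents when the noise range is at most $\epsilon$.

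The second inequality in \eqref{new} becomes easier to satisfy as the noise grows, so it cannot come from a worst-case error estimate such as the one behind \eqref{old}. Our proof instead counts the pairs of agents whose opinions are ordered in the same way as their prejudices. While the noise pushes the groups apart, either this count increases or the innermost agent of each group is free to move toward its prejudice. We use two known tools: the monotonicity of HK averaging \cite{Krause,BHT}, and the reduction of almost sure statements to the design of noise protocols \cite{Chen,SCH,SGCC,CSDH}.

Section~\ref{sec2} introduces the noisy dynamics and treats stubborn agents. Section~\ref{sec3} contains the fragmentation theorems, Section~\ref{sec4} gives examples, and Section~\ref{sec5} concludes. The lemmas are proved in the Appendix.

\section{$\phi$-consensus with stubborn agents}\label{sec2}

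We first fix the model and the probabilistic tools, which are also used in Section~\ref{sec3}.

\subsection{Noisy HK models}

Let $\V=\{1,\dots,n\}$ and $\epsilon\in(0,1]$, and let $\Pi(y)=\min\{1,\max\{0,y\}\}$. Agent $i$ has opinion $x_i(t)\in[0,1]$. Its \emph{neighbors} are the agents $j$, including itself, with $|x_j(t)-x_i(t)|\le\epsilon$. Their average opinion is denoted by $\xt_i(t)$. All our models have the form
\begin{equation}\label{proj}
x_i(t+1)=\Pi(x_i^*(t)),\qquad i\in\V .
\end{equation}
The noises $\xi_i(t)$, $i\in\V$, $t\ge1$, are i.i.d., bounded, centered and nondegenerate. Let $[-\delta_-,\delta_+]$ be the smallest interval containing their support, and put
\[
w=\delta_-+\delta_+ .
\]
Both $\delta_-$ and $\delta_+$ are positive. After discarding a null set, all noise values lie in $[-\delta_-,\delta_+]$. We call the noise \emph{balanced} if $\delta_-=\delta_+=\delta$.

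In the model with stubborn agents there are $b\ge1$ further agents, whose opinions always equal $B\in[0,1]$. They count as neighbors under the same rule. The agents of $\V$, called \emph{followers}, obey \eqref{proj} with
\begin{equation}\label{stubmodel}
x_i^*(t)=\xt_i(t)+\xi_i(t+1).
\end{equation}

\subsection{$\phi$-consensus}

We use the terminology of \cite{SGCC}.

\begin{defn}
For nonempty $W\subset\V$ and $A\in[0,1]$, let
\[
d_W(t)=\max_{i,j\in W}|x_i(t)-x_j(t)|,\qquad d_W^A=\limsup_{t\to\infty}\max_{i\in W}|x_i(t)-A| .
\]
The set $W$ reaches \emph{$\phi$-consensus in finite time} if $d_W(t)\le\phi$ for all large $t$. It reaches \emph{$\phi$-consensus with $A$} if $d_W^A\le\phi$.
\end{defn}

\subsection{The critical noise strength}

\begin{thm}\label{stub}
Consider \eqref{proj}--\eqref{stubmodel} with $w\le\epsilon$ and any $x(0)\in[0,1]^n$. Put $\delta_c=b\epsilon/(n+b)$ and $r_\pm=(n+b)\delta_\pm/b$.
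\begin{itemize}
\item[(a)] If $\max\{\delta_-,\delta_+\}\le\delta_c$, then almost surely (a.s.) $\V$ reaches $w$-consensus in finite time, and every follower satisfies
\[
\liminf_{t\to\infty}x_i(t)=\Pi(B-r_-),\qquad\limsup_{t\to\infty}x_i(t)=\Pi(B+r_+).
\]
\item[(b)] If $\delta_+>\delta_c$, then a.s.\ $x(t)=(1,\dots,1)$ infinitely often. If $\delta_->\delta_c$, then a.s.\ $x(t)=(0,\dots,0)$ infinitely often.
\end{itemize}
\end{thm}

Suppose that the noise is balanced, $\delta\le\epsilon/2$ and $\epsilon<B<1-\epsilon$. Then a.s.\ $d_\V^B=(n+b)\delta/b\le\epsilon$ for $\delta\le\delta_c$, whereas $d_\V^B=\max\{B,1-B\}>\epsilon$ for $\delta>\delta_c$. So the limiting error jumps at $\delta_c$. Part (a) contains Theorem~2.2(c) of \cite{SGCC}, because $b/(n+b)\ge1/(n+1)$.

The proof needs two lemmas. For $0<\eta<\min\{\delta_-,\delta_+\}$, let
\[
I_+=[\delta_+-\eta,\delta_+],\qquad I_-=[-\delta_-,-\delta_-+\eta].
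\]
A \emph{protocol of length $M$} assigns $I_+$ or $I_-$ to each agent of $\V$ at each of $M$ consecutive steps. The assignment may depend measurably on the current state. The noise \emph{follows} the protocol if every noise value lies in its assigned interval. The first lemma is the standard reduction of \cite{Chen,SCH,CSDH}.

\begin{lem}\label{protocol}
Fix a protocol of length $M$, and divide time into consecutive windows of $M$ steps. Almost surely the noise follows the protocol in infinitely many windows. There is $q<1$, independent of $x(0)$, such that it does so in none of the first $l$ windows with probability at most $q^l$.
\end{lem}

\begin{lem}\label{compare}
Let $\alpha\in(0,1)$, $\beta=1-\alpha$, and $f_c(y)=\Pi(\beta y+\alpha c)$ for $c\in\mathbb R$.
\begin{itemize}
\item[(a)] Let $y_0,\dots,y_N\in[0,1]$. If $y_{t+1}\le\max\{\Pi(c),f_c(y_t)\}$ for all $t<N$, then $y_N\le\Pi(c)+\beta^N$. If $y_{t+1}\ge\min\{\Pi(c),f_c(y_t)\}$ for all $t<N$, then $y_N\ge\Pi(c)-\beta^N$.
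\item[(b)] Fix a nonempty $W\subset\V$ and $J\in[0,1]$. Consider the event that, for all large $t$ and all $i\in W$,
\[
x_i(t+1)=\Pi\bigl(\beta y_i(t)+\alpha J+\xi_i(t+1)\bigr)
\]
with $y_i(t)$ between the smallest and largest opinions in $W$ at time $t$. Almost surely on this event, every $i\in W$ has lower limit $\Pi(J-\delta_-/\alpha)$ and upper limit $\Pi(J+\delta_+/\alpha)$.
\end{itemize}
\end{lem}

\begin{proof}[Proof of Theorem~\ref{stub}]
Let $\ell(t)$ and $u(t)$ be the smallest and largest follower opinions. Put $\delta_0=\min\{\delta_-,\delta_+\}$ and take $\eta\le\delta_0/2$. As in \cite{SGCC}, assign $I_+$ to agent $i$ if $\xt_i(t)\le B$, and $I_-$ otherwise. Since $\min\{\ell(t),B\}\le\xt_i(t)\le\max\{u(t),B\}$, this gives
\[
u(t+1)\le\max\{B+\delta_+,\,u(t)-\delta_0/2\},\qquad
\ell(t+1)\ge\min\{B-\delta_-,\,\ell(t)+\delta_0/2\}.
\]
After $\lceil2/\delta_0\rceil$ steps the state therefore lies in $Q_0=[B-\delta_-,B+\delta_+]^n$. There all $n+b$ agents are mutual neighbors, since $w\le\epsilon$.

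(a) Let $Q\supset Q_0$ be the set of states with diameter at most $w$ and all coordinates in $[B-r_-,B+r_+]$. Since $r_\pm\le\epsilon$, all $n+b$ agents are mutual neighbors in $Q$. Thus, with $\alpha=b/(n+b)$ and $\beta=1-\alpha$,
\[
x_i^*(t)=\frac{\beta}{n}\sum_{j\in\V}x_j(t)+\alpha B+\xi_i(t+1).
\]
As $\beta r_\pm+\delta_\pm=r_\pm$, the set $Q$ is invariant. It is reached a.s.\ by Lemma~\ref{protocol}, and Lemma~\ref{compare}(b) gives the limits.

(b) By the reflection $x\mapsto1-x$, it suffices to treat $\delta_+>\delta_c$. Decrease $\eta$ so that $\gamma=\delta_+-\delta_c-\eta>\eta$. After reaching $Q_0$, assign $I_+$ to all followers. We claim that at every step
\begin{equation}\label{climb}
\ell(t+1)\ge\min\{1,\ell(t)+\gamma\}.
\end{equation}
This holds if $d_\V(t)\le\epsilon$. Indeed, each follower then sees all $n$ followers, and any stubborn neighbor has opinion at least $\ell(t)-\epsilon$, so $\xt_i(t)\ge\ell(t)-\delta_c$. It also holds if $\ell(t)>B+\epsilon$, since then $\xt_i(t)\ge\ell(t)$.

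While all $n+b$ agents are mutual neighbors, the followers share one average. Hence $d_\V(t+1)\le\eta$, and \eqref{climb} keeps $\ell$ at or above $B-\delta_-\ge B-\epsilon$. If there is a first time $t$ at which they are not all mutual neighbors, then $d_\V(t)\le\eta$ and $u(t)>B+\epsilon$. So \eqref{climb} holds at $t$ and gives $\ell(t+1)>B+\epsilon$. The second case applies from then on, which proves the claim.

All followers are thus at $1$ after $\lceil1/\gamma\rceil$ steps. Lemma~\ref{protocol}, applied to the combined protocol, completes the proof.
\end{proof}

\section{HK model with heterogeneous prejudices}\label{sec3}

We now turn to the main problem. There are no stubborn agents in this section, and $\epsilon\in(0,1)$.

\subsection{The model with $K$ prejudices}

Partition $\V$ into $K\ge2$ nonempty groups $\Sg_1,\dots,\Sg_K$, with prejudices $1\ge J_1>\dots>J_K\ge0$. Write $J(i)=J_k$ for $i\in\Sg_k$. Let $\alpha\in(0,1)$ and $\beta=1-\alpha$. The opinions obey \eqref{proj} with
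\begin{equation}\label{model}
x_i^*(t)=\beta\xt_i(t)+\alpha J(i)+\xi_i(t+1).
\end{equation}
For $K=2$ this is the model of \cite{SGCC}. We omit $\alpha=1$, where the agents do not interact.

For $1\le k<K$, put $\Delta_k=J_k-J_{k+1}$, $\V_k^+=\Sg_1\cup\dots\cup\Sg_k$ and $\V_k^-=\V\setminus\V_k^+$. Define
\[
L_k(t)=\min_{i\in\V_k^+}x_i(t),\qquad U_k(t)=\max_{j\in\V_k^-}x_j(t),\qquad g_k(t)=L_k(t)-U_k(t).
\]

\begin{defn}
The \emph{fragmentation time} is
\[
T=\inf\{t:\ g_k(t')>\epsilon\text{ for all }k\text{ and all }t'\ge t\}.
\]
The system \emph{fragments} if $T<\infty$.
\end{defn}

From time $T$ on, the groups are ordered like their prejudices, and no agent has a neighbor in another group.

\subsection{The exact condition for robust fragmentation}

Consider the conditions
\begin{align}
&\alpha\Delta_k\ge\alpha\epsilon+w\quad\text{for all }k,\tag{C1}\label{C1}\\
&\alpha\Delta_k>\epsilon-w\quad\text{for all }k,\tag{C2}\label{C2}\\
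&\alpha\Delta_1\ge\epsilon-(1-J_1)-\delta_-/\alpha\quad\text{and}\quad\alpha\Delta_{K-1}\ge\epsilon-J_K-\delta_+/\alpha.\tag{C3}\label{C3}
\end{align}
The first prevents separated groups from meeting again. The second lets the noise split two merged groups. The third ensures that the projection onto $[0,1]$ does not prevent this split.

\begin{thm}\label{main}
System \eqref{proj}, \eqref{model} fragments a.s.\ for all group sizes and all initial states if and only if \eqref{C1}--\eqref{C3} hold. More precisely:
\begin{itemize}
\item[(i)] Suppose \eqref{C1}--\eqref{C3} hold. For any group sizes there are $M\ge1$ and $q<1$ such that $P\{T>t\}\le q^{\lfloor t/M\rfloor}$ for all $x(0)$ and $t\ge0$. Moreover, a.s.\ every $i\in\Sg_k$ satisfies
\begin{equation}\label{bands}
\liminf_{t\to\infty}x_i(t)=\Pi(J_k-\delta_-/\alpha),\qquad\limsup_{t\to\infty}x_i(t)=\Pi(J_k+\delta_+/\alpha).
\end{equation}
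\item[(ii)] If \eqref{C1} fails, then $T=\infty$ a.s.\ for all group sizes and all $x(0)$.
\item[(iii)] If \eqref{C1} holds and \eqref{C2} fails, then for any group sizes there is an $x(0)$ from which $T=\infty$ a.s.
\item[(iv)] If \eqref{C1} holds and \eqref{C3} fails, then there are group sizes and an $x(0)$ for which $T=\infty$ a.s.
\end{itemize}
\end{thm}

Condition \eqref{C3} follows from \eqref{C2} if $1-J_1+\delta_-/\alpha\ge w$ and $J_K+\delta_+/\alpha\ge w$. This is the case for balanced noise with $\alpha\le1/2$. It is also the case for any noise satisfying
\begin{equation}\label{interior}
J_K-\delta_-/\alpha\ge0,\qquad J_1+\delta_+/\alpha\le1 .
\end{equation}
In these cases, for each fixed choice of group sizes, \eqref{C1} and \eqref{C2} are necessary and sufficient for a.s.\ fragmentation from every initial state.

If $|\xi_i(t)|\le\delta$ and $K=2$, then \eqref{old} gives $\alpha\Delta_1>\epsilon+w$, which implies all three conditions. So Theorem~\ref{main} contains Theorem~3.2 of \cite{SGCC} for $\alpha<1$, and \eqref{bands} identifies the limiting error exactly.

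To prepare the proof, define the \emph{effective prejudice}
\[
c_i(t)=J(i)+\xi_i(t+1)/\alpha,\qquad\text{so that}\qquad x_i(t+1)=f_{c_i(t)}(\xt_i(t)).
\]
Call $W\subset\V$ \emph{closed} at time $t$ if none of its agents has a neighbor outside $W$. Suppose that $W$ is closed, and that $c'\le c_i(t)\le c''$ for all $i\in W$, at the times $s\le t<s+N$. Applying Lemma~\ref{compare}(a) to the extreme opinions in $W$ gives
\begin{equation}\label{hull}
\Pi(c')-\beta^N\le x_i(s+N)\le\Pi(c'')+\beta^N,\qquad i\in W .
\end{equation}

The next three lemmas are deterministic. The first is well known \cite{Krause,BHT}.

\begin{lem}\label{mono}
If $x_i(t)\ge x_j(t)$, then $\xt_i(t)\ge\xt_j(t)$.
\end{lem}

\begin{lem}\label{persist}
If $\alpha\Delta_k\ge\alpha\epsilon+w$ and $g_k(t)>\epsilon$, then $g_k(t+1)>\epsilon$.
\end{lem}

The central object is the set of correctly ordered pairs
\[
R_k(t)=\{(i,j)\in\V_k^+\times\V_k^-:\ x_i(t)\ge x_j(t)\}.
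\]
It has fewer than $\nu=\lfloor n^2/4\rfloor+1$ elements. By Lemma~\ref{mono},
\begin{equation}\label{grow}
R_k(t)\subset R_k(t+1)\quad\text{whenever}\quad\min_{i\in\V_k^+}c_i(t)\ge\max_{j\in\V_k^-}c_j(t).
\end{equation}

\begin{lem}\label{split}
Fix $k$, and let $c^+>\epsilon$ and $c^-<1-\epsilon$ satisfy $\alpha(c^+-c^-)>\epsilon$. Then $\Pi(c^+)-\Pi(c^-)>\epsilon$. Choose $N\ge2$ with
\[
\Pi(c^+)-\Pi(c^-)-2\beta^{N-1}>\epsilon .
\]
Call the step from $t$ to $t+1$ \emph{separating} if $c_i(t)\ge c^+$ on $\V_k^+$ and $c_j(t)\le c^-$ on $\V_k^-$.
\begin{itemize}
\item[(a)] Suppose that the $N$ steps starting at time $s$ are separating, that $L_k(s+1)>\epsilon$, and that $U_k(s+1)<1-\epsilon$. Then $R_k(s+N)\supsetneq R_k(s)$ or $g_k(s+N)>\epsilon$.
\item[(b)] If also $\alpha c^+>\epsilon$ and $\alpha(1-c^-)>\epsilon$, then $g_k>\epsilon$ after at least one step of any run of $\nu N$ separating steps.
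\end{itemize}
\end{lem}

An \emph{outward step at $k$} assigns $I_+$ to $\V_k^+$ and $I_-$ to $\V_k^-$. An \emph{inward step at $k$} makes the opposite assignment. Outward steps do the splitting. The proof precedes them with inward steps, which move the opinions away from the ends of $[0,1]$.

\begin{proof}[Proof of Theorem~\ref{main}]
(i) Put $\oJ=J_1-\delta_-/\alpha$ and $\uJ=J_K+\delta_+/\alpha$. By \eqref{C1}, for each $k$,
\begin{equation}\label{chain}
0<\uJ\le J_{k+1}+\delta_+/\alpha\le J_k-\delta_-/\alpha-\epsilon\le\oJ-\epsilon<1-\epsilon .
\end{equation}
In particular, \eqref{grow} applies at every step, whatever the noise. We also have
\begin{equation}\label{room}
\beta\oJ+\alpha J_{k+1}-\delta_-\le1-\epsilon,\qquad\beta\uJ+\alpha J_k+\delta_+\ge\epsilon .
\end{equation}
Indeed, the first left-hand side equals $\oJ-\alpha(J_1-J_{k+1})$. For $k=1$ the inequality is the first half of \eqref{C3}. For $k\ge2$ it follows from
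\[
\alpha(J_1-J_{k+1})\ge\alpha\Delta_{k-1}+\alpha\Delta_k>w+(\epsilon-w)=\epsilon.
\]
The second inequality in \eqref{room} is the reflection of the first.

Choose $\eta<\min\{\delta_-,\delta_+\}$ and $N\ge2$ such that, for all $k$,
\begin{equation}\label{choice}
\alpha\Delta_k+w-2\eta>\epsilon,\qquad2\beta^{N-1}<\Delta_k-\epsilon,\qquad\frac{\eta}{\alpha}+\beta^N<\frac{\alpha\beta\epsilon}{n}.
\end{equation}
Fix $k$. A \emph{round} consists of $N$ inward steps at $k$ followed by $N$ outward steps at $k$. Let $s$ be the time at which the inward steps of a round end.

During the inward steps, \eqref{chain} gives
\[
c_i(t)\in[\uJ+\epsilon,\ \oJ+\eta/\alpha]\quad(i\in\V_k^+),\qquad
c_j(t)\in[\uJ-\eta/\alpha,\ \oJ-\epsilon]\quad(j\in\V_k^-).
\]
Put $\theta=\eta/\alpha+\beta^{N-1}$. By \eqref{hull} with $W=\V$, all opinions lie in $[\uJ-\theta,\oJ+\theta]$ at times $s-1$ and $s$. For $j\in\V_k^-$ it follows that
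\[
x_j(s)\le\beta(\oJ+\theta)+\alpha(\oJ-\epsilon)\le\oJ+\theta-\alpha\epsilon .
\]
The projection does not affect this bound, which is positive. Agent $j$ is one of its own at most $n$ neighbors, so $\xt_j(s)\le\oJ+\theta-\alpha\epsilon/n$. In the first outward step, \eqref{room} and \eqref{choice} now yield
\[
x_j^*(s)\le\beta\Bigl(\oJ+\theta-\frac{\alpha\epsilon}{n}\Bigr)+\alpha J_{k+1}-\delta_-+\eta
\le1-\epsilon+\frac{\eta}{\alpha}+\beta^N-\frac{\alpha\beta\epsilon}{n}<1-\epsilon .
\]
Hence $U_k(s+1)<1-\epsilon$. By reflection, $L_k(s+1)>\epsilon$.

The outward steps are separating for
\begin{equation}\label{cpm}
c^+=J_k+(\delta_+-\eta)/\alpha,\qquad c^-=J_{k+1}-(\delta_--\eta)/\alpha .
\end{equation}
Here $c^+\ge J_k>\epsilon$, $c^-\le J_{k+1}<1-\epsilon$ and $\Pi(c^+)-\Pi(c^-)\ge\Delta_k$. Together with \eqref{choice}, these are the remaining hypotheses of Lemma~\ref{split}(a). So each round either enlarges $R_k$ or ends with $g_k>\epsilon$.

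Since $R_k$ never shrinks, at least one of $\nu$ consecutive rounds ends with $g_k>\epsilon$. By Lemma~\ref{persist}, this inequality then holds forever. Performing $\nu$ rounds for each $k$ in turn gives a protocol of length $M=2N\nu(K-1)$ that forces fragmentation from any state. Lemma~\ref{protocol} gives the tail bound. After time $T$ every group is closed, so Lemma~\ref{compare}(b) gives \eqref{bands}.

(ii) Suppose $\Delta_k-w/\alpha<\epsilon$. Choose $\eta$ and $N$ such that
\[
\max\{0,\ \Delta_k-(w-2\eta)/\alpha\}+2\beta^N<\epsilon .
\]
Almost surely, runs of $N$ inward steps at $k$ occur infinitely often. On $\{T<\infty\}$, take such a run after time $T$. The groups $\Sg_k$ and $\Sg_{k+1}$ are closed during the run. By \eqref{hull}, at its end
\[
g_k\le\Pi\Bigl(J_k-\frac{\delta_--\eta}{\alpha}\Bigr)-\Pi\Bigl(J_{k+1}+\frac{\delta_+-\eta}{\alpha}\Bigr)+2\beta^N<\epsilon ,
\]
contrary to the definition of $T$.

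(iii) Suppose $\alpha\Delta_k+w\le\epsilon$. Start the agents of $W=\Sg_k\cup\Sg_{k+1}$ at $J_k$, and every other agent at its prejudice. For $l\ne k$ we have $g_l(0)\ge\Delta_l>\epsilon$, so $W$ is always closed by Lemma~\ref{persist}. If $d_W(t)\le\epsilon$, its agents share one average, and therefore
\begin{equation}\label{merged}
d_W(t+1)\le\alpha\Delta_k+w\le\epsilon .
\end{equation}
Thus $g_k(t)\le\epsilon$ for all $t$.

(iv) By reflection, assume that the first half of \eqref{C3} fails, that is, $\oJ-\alpha\Delta_1>1-\epsilon$. Choose the sizes so that $\rho=|\Sg_2|/(|\Sg_1|+|\Sg_2|)$ satisfies
\[
\oJ-\alpha\Delta_1-\beta\rho\Delta_1\ge1-\epsilon .
\]
Start $W=\Sg_1\cup\Sg_2$ at $1$, and every other agent at its prejudice. Again $W$ is always closed. Put $\mu=\oJ-\rho\Delta_1$.

Suppose that at time $t$ all opinions in $W$ are at least $1-\epsilon$ and their mean is at least $\mu$, as is true at $t=0$. Then the agents of $W$ are mutual neighbors, and
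\[
x_i(t+1)\ge\beta\mu+\alpha J(i)-\delta_-,\qquad i\in W,
\]
since the right-hand side is at most $1$. These lower bounds have mean $\mu$, and the smallest is $\oJ-\alpha\Delta_1-\beta\rho\Delta_1\ge1-\epsilon$. By induction $W$ stays in $[1-\epsilon,1]$, so $g_1(t)\le\epsilon$ for all $t$.
\end{proof}

The same threshold is exact for the conclusion as formulated in \cite{SGCC}, provided that this conclusion places the two groups in disjoint intervals.

\begin{cor}\label{exact}
Let $K=2$, let the noise be balanced, and let $\Delta=\Delta_1>2\delta/\alpha$. Then both groups a.s.\ reach $\delta/\alpha$-consensus with their prejudices, for all group sizes and all initial states, if and only if \eqref{new} holds.
\end{cor}

\begin{proof}
Here \eqref{new} is \eqref{C1}--\eqref{C3}, so sufficiency follows from \eqref{bands}. Conversely, the stated consensus implies
\begin{equation}\label{liminf}
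\liminf_{t\to\infty}g_1(t)\ge\Delta-w/\alpha>\alpha\Delta-w>0\quad\text{a.s.}
\end{equation}
If \eqref{C1} fails, then by \eqref{hull} a long run of inward steps with small $\eta$ ends with
\[
d_\V\le\Delta-(w-2\eta)/\alpha+2\beta^N\le\epsilon.
\]
If \eqref{C2} fails and all initial opinions are equal, then $d_\V(t)\le\epsilon$ for all $t$, as in \eqref{merged}. An inward step from a state with $d_\V\le\epsilon$ gives $g_1\le\alpha\Delta-w+2\eta$. In either case this happens infinitely often a.s., which contradicts \eqref{liminf} for small $\eta$.

Finally, suppose \eqref{C1} holds and \eqref{C3} fails. Up to reflection, the construction in (iv) keeps $\Sg_2$ in $[1-\epsilon,1]$. But $J_2+\delta/\alpha<1-\epsilon$ by \eqref{chain}, so the consensus fails.
\end{proof}

\subsection{The four regimes for two groups}

We next describe what happens when one or both of the first two conditions fail.

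\begin{thm}\label{phases}
Let $K=2$, with any group sizes, and assume \eqref{interior}.
\begin{itemize}
\item[(a)] \emph{Fragmentation.} If \eqref{C1} and \eqref{C2} hold, the system fragments a.s.\ from every $x(0)$.
\item[(b)] \emph{Dependence on the initial state.} If \eqref{C1} holds and \eqref{C2} fails, the sets of states $\{g_1>\epsilon\}$ and $\{d_\V\le\epsilon\}$ are both nonempty and invariant.
\item[(c)] \emph{Merging.} If both conditions fail, then from every $x(0)$ the population a.s.\ reaches $(\alpha\Delta_1+w)$-consensus in finite time, where $\alpha\Delta_1+w\le\epsilon$.
\item[(d)] \emph{Intermittent fragmentation.} If \eqref{C1} fails and \eqref{C2} holds, then from every $x(0)$, a.s.\ each of $g_1(t)>\epsilon$ and $g_1(t)\le\epsilon$ occurs infinitely often.
\end{itemize}
\end{thm}

\begin{proof}
Part (a) follows from Theorem~\ref{main}. In (b), the first set contains the state $x_i=J(i)$ and the second contains all constant states. Invariance follows from Lemma~\ref{persist} and the estimate \eqref{merged}.

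(c) By \eqref{merged} and Lemma~\ref{protocol}, it suffices to find a protocol that leads from any state to $d_\V\le\epsilon$. Since both conditions fail, for small $\eta$
\[
\lambda=\max\{w,\ \Delta_1-(w-2\eta)/\alpha\}<\epsilon .
\]
Put $c'=J_2+(\delta_+-\eta)/\alpha$ and $c''=c'+\lambda$. Then $c''\ge c'+w$ and $c''\ge J_1-(\delta_--\eta)/\alpha$.

Assign $I_+$ to agent $i$ if $\beta\xt_i(t)+\alpha J(i)\le c'+\delta_-$, and $I_-$ otherwise. In these two cases, respectively,
\[
\beta\xt_i(t)+\alpha c'\le x_i^*(t)\le c''\qquad\text{and}\qquad c'\le x_i^*(t)\le\beta\xt_i(t)+\alpha c''.
\]
Apply Lemma~\ref{compare}(a) to the largest opinion with $c''$, and to the smallest with $c'$. After $N$ steps $d_\V\le\lambda+2\beta^N$, which is at most $\epsilon$ for large $N$.

(d) Theorem~\ref{main}(ii) shows that $g_1(t)\le\epsilon$ infinitely often. Choose $\eta$ with $\alpha\Delta_1+w-2\eta>\epsilon$, and define $c^\pm$ by \eqref{cpm} with $k=1$. Then $\alpha(c^+-c^-)>\epsilon$. By \eqref{interior}, both $\alpha c^+$ and $\alpha(1-c^-)$ are at least $\alpha\Delta_1+w-\eta>\epsilon$. Lemma~\ref{split}(b) therefore applies to runs of outward steps, and Lemma~\ref{protocol} shows that $g_1(t)>\epsilon$ infinitely often.
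\end{proof}

\subsection{Arbitrary bounded disturbances}

Theorem~\ref{main} uses the randomness of the noise, and the wait for a favorable window may be very long. For a larger gap, no randomness is needed and the splitting time is at most quadratic in $n$.

\begin{thm}\label{sure}
Let $\delta_\pm\ge0$, and let the $\xi_i(t)$ in \eqref{model} be arbitrary numbers in $[-\delta_-,\delta_+]$. Suppose $\alpha\Delta_k>\epsilon+w$ for some $k$, and let $N\ge2$ satisfy $\beta^{N-2}\le\epsilon/(2\alpha)$. Then, for every $x(0)$,
\[
g_k(t)>\epsilon\qquad\text{for all }t\ge N\bigl(\lfloor n^2/4\rfloor+1\bigr).
\]
Conversely, if $K=2$ and $\alpha\Delta_1\le\epsilon+w$, there are an initial state and admissible disturbances with $d_\V(t)\le\epsilon$ for all $t$.
\end{thm}

\begin{proof}
Take $c^+=J_k-\delta_-/\alpha$ and $c^-=J_{k+1}+\delta_+/\alpha$. Each of $\alpha(c^+-c^-)$, $\alpha c^+$ and $\alpha(1-c^-)$ is at least $\alpha\Delta_k-w>\epsilon$. In particular $c^\pm\in[0,1]$, and
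\[
c^+-c^--2\beta^{N-1}>\epsilon/\alpha-\beta\epsilon/\alpha=\epsilon .
\]
Every step is separating, so Lemmas~\ref{split}(b) and~\ref{persist} give the first assertion.

For the converse, choose $\kappa\in[0,1]$ with $0\le\alpha\Delta_1-\kappa w\le\epsilon$. Start from equal opinions, and use the disturbances $-\kappa\delta_-$ on $\Sg_1$ and $\kappa\delta_+$ on $\Sg_2$. By induction, $d_\V(t)\le\alpha\Delta_1-\kappa w\le\epsilon$.
\end{proof}

\section{Examples}\label{sec4}

We apply the theorems to the parameters simulated in \cite{SGCC}, and to one variant. The values below come from the theorems, not from simulation. The noise is balanced and $\epsilon=0.2$.

First take $n=10$ followers and one stubborn agent at $B=0.5$. The earlier result covers $\delta<1/110$. By Theorem~\ref{stub}, $d_\V^B=11\delta\le0.2$ for $\delta\le1/55$, and $d_\V^B=0.5$ for $1/55<\delta\le0.1$.

Next take $\alpha=0.4$, $J_1=0.6$ and $J_2=0.2$. Condition \eqref{old} requires $\Delta>0.8+5\delta$, so it fails for every $\delta$. Theorem~\ref{phases} gives the following.
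\begin{center}
\begin{tabular}{ll}
\hline
Noise strength & Long-run behavior\\
\hline
$0<\delta\le0.02$ & depends on the initial state\\
$0.02<\delta\le0.04$ & permanent fragmentation a.s., from every state\\
$0.04<\delta\le0.08$ & intermittent fragmentation a.s., from every state\\
\hline
\end{tabular}
\end{center}
The simulated value $\delta=0.02$ lies exactly on the first threshold. At that value a population that starts in agreement never fragments, while a slightly larger noise makes it fragment almost surely.

More generally, let $K=2$ and $\alpha\le1/2$. Almost sure fragmentation from every state occurs precisely for the $\delta>0$ with
\[
\frac{\epsilon-\alpha\Delta}{2}<\delta\le\frac{\alpha(\Delta-\epsilon)}{2}.
\]
If $(1+\alpha)\epsilon/2<\alpha\Delta\le\epsilon$, this window is nonempty, although the noise-free system never fragments from a state of agreement.

Finally, take $\alpha=0.4$, $J_1=0.6$ and $J_2=0.35$. The prejudices differ by more than $\epsilon$. Nevertheless, for $0.01<\delta\le0.05$, Theorem~\ref{phases}(c) shows that a.s.\ all agents eventually become mutual neighbors and remain so.

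\section{Conclusions}\label{sec5}

We determined exactly when the noisy HK model with prejudices of a common strength fragments for all group sizes and initial states. The condition depends on the noise only through the extreme points of its support. Away from the ends of the opinion interval, the noise must be weak enough to leave separated groups apart and strong enough to split merged ones.

Three questions are not settled here. When \eqref{C1} and \eqref{C2} hold but \eqref{C3} fails, we have not determined all the group sizes for which fragmentation can fail. In regime (b) of Theorem~\ref{phases}, we have not classified all long-run behaviors. Finally, the constants in the tail bound of Theorem~\ref{main} deteriorate rapidly with $n$, and we do not claim that they are optimal.

\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{protocol}]
By the definition of $\delta_\pm$, the number $p=\min\{P(\xi_1(1)\in I_+),P(\xi_1(1)\in I_-)\}$ is positive. Conditionally on the past, the noise follows one step with probability at least $p^n$, and a whole window with probability at least $p^{nM}$. It therefore fails in each of $l$ given consecutive windows with probability at most $q^l$, where $q=1-p^{nM}$. Letting $l\to\infty$ from each starting window proves the almost sure assertion.
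\end{proof}

\begin{proof}[Proof of Lemma~\ref{compare}]
(a) The map $f_c$ is nondecreasing and $\beta$-Lipschitz, and it fixes $\Pi(c)$. Under the first hypothesis, $y_t\le\Pi(c)+e$ with $e\ge0$ thus implies $y_{t+1}\le\Pi(c)+\beta e$. Start with $e=1$. The lower bound is symmetric.

(b) Put $c=J+\delta_+/\alpha$. On the given event, the largest opinion $u(t)$ in $W$ eventually satisfies $u(t+1)\le f_c(u(t))$. By (a), its upper limit is at most $\Pi(c)$.

If all noise values lie in $I_+$ for $N$ sufficiently late consecutive steps, then (a) shows that the smallest opinion in $W$ ends at or above $\Pi(c-\eta/\alpha)-\beta^N$. By Lemma~\ref{protocol}, such runs a.s.\ occur infinitely often, simultaneously for all large $N$ with $\eta=1/N$. Hence each agent of $W$ has upper limit $\Pi(c)$. The lower limit is symmetric.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{mono}]
Let $\mathcal N_i$ and $\mathcal N_j$ be the neighbor sets. Opinions in $\mathcal N_i\setminus\mathcal N_j$ exceed $x_j(t)+\epsilon$, so adding them to $\mathcal N_j$ cannot lower its average. Opinions in $\mathcal N_j\setminus\mathcal N_i$ are below $x_i(t)-\epsilon$, so removing them from $\mathcal N_i\cup\mathcal N_j$ cannot lower the average either.
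\end{proof}

\begin{proof}[Proof of Lemma~\ref{persist}]
Both $\V_k^+$ and $\V_k^-$ are closed at time $t$. Therefore
\[
L_k(t+1)\ge\beta L_k(t)+\alpha J_k-\delta_-,\qquad U_k(t+1)\le\beta U_k(t)+\alpha J_{k+1}+\delta_+ .
\]
The projection preserves these bounds, since the first is at most $1$ and the second is at least $0$. Subtracting gives
\[
g_k(t+1)\ge\beta g_k(t)+\alpha\Delta_k-w>\beta\epsilon+\alpha\epsilon=\epsilon.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{split}]
If $y>\epsilon$, $z<1-\epsilon$ and $y-z>\epsilon$, then
\begin{equation}\label{clip}
\Pi(y)-\Pi(z)=\min\{1,\ y,\ 1-z,\ y-z\}>\epsilon .
\end{equation}
Taking $y=c^+$ and $z=c^-$ proves the first assertion. We now drop the index $k$.

(a) By \eqref{grow}, the sets $R(s),\dots,R(s+N)$ are increasing. Suppose that they all equal one set $R$. We prove by induction that
\begin{equation}\label{inside}
L(t)>\epsilon,\qquad U(t)<1-\epsilon\qquad(s+1\le t\le s+N).
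\end{equation}
This holds at $s+1$ by assumption. Suppose that it holds at some $t<s+N$.

Let $(i,j)\in R$. Since $R=R(t-1)$, Lemma~\ref{mono} gives
\[
x_i^*(t-1)-x_j^*(t-1)\ge\alpha(c^+-c^-)>\epsilon .
\]
By \eqref{inside}, also $x_i^*(t-1)>\epsilon$ and $x_j^*(t-1)<1-\epsilon$. Hence \eqref{clip} gives $x_i(t)-x_j(t)>\epsilon$. So no pair in $R=R(t)$ is a pair of neighbors at time $t$.

Take $i\in\V^+$ with $x_i(t)=L(t)$. Any agent $j$ below $L(t)$ belongs to $\V^-$ and satisfies $(i,j)\in R(t)$, so it is not a neighbor of $i$. Thus $\xt_i(t)\ge L(t)$. By Lemma~\ref{mono}, the same bound holds for every agent of $\V^+$. Symmetrically, $\xt_j(t)\le U(t)$ for every $j\in\V^-$. Consequently
\[
L(t+1)\ge f_{c^+}(L(t))>\epsilon,\qquad U(t+1)\le f_{c^-}(U(t))<1-\epsilon ,
\]
which completes the induction. Applying Lemma~\ref{compare}(a) to these two recursions gives
\[
g(s+N)\ge\Pi(c^+)-\Pi(c^-)-2\beta^{N-1}>\epsilon .
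\]

(b) In every separating step,
\[
x_i^*(t)\ge\alpha c^+>\epsilon\quad(i\in\V^+),\qquad x_j^*(t)\le1-\alpha(1-c^-)<1-\epsilon\quad(j\in\V^-).
\]
So (a) applies to each of the $\nu$ consecutive blocks of $N$ steps. The set $R$ never shrinks during the run and has fewer than $\nu$ elements, so it cannot grow in every block.
\end{proof}

\end{document}
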